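\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,array}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}

\title{Secret-Key Bounds for Gaussian SISO Channel Probing --- A Proof by Scalar Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Hua's formulas for the Maurer--Ahlswede--Csisz\'ar (MAC) bounds in two-way probing of a single-input single-output (SISO) channel. These formulas underlie secret-message transmission by echoing encrypted probes (STEEP). The model is Hua's: the probes, the noises and the users' correlated gains are Gaussian, and Eve's gains are independent of them, with any distribution and any number of antennas. When Bob's data are revealed one coordinate at a time, starting with his channel gain, each coordinate is conditionally Gaussian. The formulas then follow from a three-by-three table of scalar variances, with no determinants or matrix inverses. A second table gives Hua's two lower bounds for one-way probing followed by an echo, with explicit error terms in place of the assumption of small return-channel noise.
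\end{abstract}

\section{Introduction}

In the wire-tap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}, secrecy comes from an advantage of the intended receiver over the eavesdropper. Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} showed that public discussion can produce a secret key without such an advantage. Suppose that Alice, Bob and Eve hold the respective components of many independent copies of $(\cA,\cB,\cE)$, and put
\begin{equation}\label{eq:def}
C_A=I(\cA;\cB)-I(\cA;\cE),\qquad
C_B=I(\cA;\cB)-I(\cB;\cE),\qquad
C_E=I(\cA;\cB|\cE).
\end{equation}
The MAC bounds on the secret-key capacity are
\begin{equation}\label{eq:MAC}
\max(C_A,C_B)\leq C_{key}\leq \min(I(\cA;\cB),C_E).
\end{equation}
They were first stated for finite alphabets, and Hua \cite{Hua} applies them to Gaussian channel probing. We need \eqref{eq:MAC} only to interpret the results, and no proof below depends on it.

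The main theorem of \cite{Hua}, its Theorem 1, evaluates the three quantities in \eqref{eq:def} when Alice and Bob probe a fading SISO channel in both directions. The proof there treats $I(\cA;\cB)$, $I(\cA;\cE)$ and $I(\cA;\cB|\cE)$ separately. It expands each of them in both arguments, shows that the cross terms vanish, and computes the remaining terms using covariance determinants.

We prove the same theorem from a single expansion, that of the entropy of Bob's data given an observer. The data are not jointly Gaussian, since gains multiply probes. However, if Bob's gain is revealed first, each of his coordinates is Gaussian given the earlier ones and the observer's data. All that remains is to list the variances, and the only tool needed is Bayes' rule for one Gaussian scalar.

The ingredients are standard, and the closest earlier works are the following. For one-way transmission over a fast-fading multi-antenna channel, Wong, Bloch and Shea \cite[Eq.~(12)]{WBS} write the key rate as a difference of two conditional entropies of the receiver's output, which they evaluate by a Schur complement. We start from the same kind of difference. Unlike \cite{WBS}, we must handle probes in both directions and correlated gains, so that $C_B$ and $C_E$ differ in general. Khisti \cite[Theorem~1 and Proposition~1]{Khisti} obtained capacity bounds for the two-way channel that consist of a reciprocity term, a forward term and a reverse term, which is also the form of $C_E$ below. Those bounds concern key-agreement protocols with a single-antenna Eve and gains unknown to the users. Eve's estimation error for a probe, which we use, is computed in \cite[Section~V]{Hua}, after the theorems there have been proved. Our contribution is to arrange the calculation so that variances of this kind make up the whole proof.

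The idea of echoing a received signal with a secret added to it goes back to \cite{Maurer}. Continuous versions appear in \cite{WBS} and \cite{HV}. Multi-antenna versions of the probing bounds and of STEEP are studied in \cite{HM} and \cite{YH} respectively. They are outside our scope, and we have not compared our argument with the proofs in those two papers.

Section \ref{sec:probe} states and proves the main theorem, and is complete in itself. Section \ref{sec:echo} shows that the same argument also gives Theorems 2 and 3 of \cite{Hua}.

\section{SISO Channel Probing in Both Directions}\label{sec:probe}

Alice sends $m_A\geq0$ probes $x_A(k)\sim\CN(0,p_A)$, and Bob sends $m_B\geq0$ probes $x_B(k)\sim\CN(0,p_B)$. Eve has $n_E\geq1$ antennas. The other user and Eve receive
\begin{align}
y_B(k)&=h_{B,A}x_A(k)+w_B(k), &
\mathbf e_A(k)&=\mathbf g_Ax_A(k)+\mathbf w_{E,A}(k), & 1\le k&\le m_A,\\
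y_A(k)&=h_{A,B}x_B(k)+w_A(k), &
\mathbf e_B(k)&=\mathbf g_Bx_B(k)+\mathbf w_{E,B}(k), & 1\le k&\le m_B.
\end{align}
We call one probe together with its two receptions a \emph{slot}.

Throughout, ``Gaussian'' means circular complex Gaussian. The entries of $w_A$, $w_B$, $\mathbf w_{E,A}$ and $\mathbf w_{E,B}$ are zero-mean Gaussian with variances $\sigma_A^2$, $\sigma_B^2$, $\sigma_{E,A}^2$ and $\sigma_{E,B}^2$.\footnote{We index a user's noise by its receiver, as in the statement and proof of \cite[Theorem~1]{Hua}. The first display of the model in \cite{Hua} has the two subscripts interchanged.} All powers and noise variances are positive. The gains $h_{A,B}$ and $h_{B,A}$ are jointly Gaussian with zero mean, unit variance and correlation $\rho=\E\{h_{A,B}h_{B,A}^*\}$, where $|\rho|<1$. The pair $G=(\mathbf g_A,\mathbf g_B)$ has an arbitrary distribution. The pair $(h_{A,B},h_{B,A})$, the pair $G$, the individual probes and the individual noise entries are mutually independent.

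A capital letter collects a sequence over $k$, for example $X_A=\{x_A(k)\}_k$ and $E_A=\{\mathbf e_A(k)\}_k$. The data sets are
\[
\cA=(h_{A,B},X_A,Y_A),\qquad \cB=(h_{B,A},X_B,Y_B),\qquad \cE=(G,E_A,E_B).
\]
The signal-to-noise ratios of Alice's probes at Bob and at Eve are
\[
u_{B,A}=\frac{p_A|h_{B,A}|^2}{\sigma_B^2},\qquad
u_{E,A}=\frac{p_A\|\mathbf g_A\|^2}{\sigma_{E,A}^2}.
\]
We also put
\[
\phi_{B,A}=\frac{u_{B,A}}{1+u_{E,A}},\qquad
\xi_{B,A}=\E\{\log(1+\phi_{B,A})\},\qquad
\gamma_{B,A}=\E\left\{\log\frac{1+u_{B,A}}{1+u_{E,A}}\right\}.
\]
Swapping the letters $A$ and $B$ defines $u_{A,B}$, $u_{E,B}$, $\phi_{A,B}$, $\xi_{A,B}$ and $\gamma_{A,B}$.

\begin{Theorem}[{Hua \cite[Theorem 1]{Hua}}]\label{thm:main}
In this model, with $\alpha=-\log(1-|\rho|^2)$,
\begin{align}
C_A&=\alpha+m_B\xi_{A,B}+m_A\gamma_{B,A},\label{eq:CA}\\
C_B&=\alpha+m_A\xi_{B,A}+m_B\gamma_{A,B},\label{eq:CB}\\
C_E&=\alpha+m_A\xi_{B,A}+m_B\xi_{A,B}.\label{eq:CE}
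\end{align}
\end{Theorem}

\subsection{Discussion of Theorem \ref{thm:main}}

No moment condition is placed on $G$. The two $\xi$'s are always finite. A $\gamma$ may equal $-\infty$, and the formulas then hold with the convention $0\cdot(-\infty)=0$.

Since $\gamma_{B,A}\le\xi_{B,A}$, we have $C_A\le C_E$. Also $C_B\le I(\cA;\cB)$ by definition. Setting $m_B=0$ therefore gives the consequence on which STEEP is based.

\begin{Corollary}[{\cite[Corollary 1]{Hua}}]\label{cor}
If $m_B=0$, the lower and upper bounds in \eqref{eq:MAC} both equal $\alpha+m_A\xi_{B,A}$. By symmetry, if $m_A=0$, they both equal $\alpha+m_B\xi_{A,B}$.
\end{Corollary}

\subsection{Proof of Theorem \ref{thm:main}}

We use the familiar rule that precisions (inverse variances) add. Let $x\sim\CN(\mu,v)$ be observed through $z_j=c_jx+n_j$, where the $c_j$ are known and the $n_j\sim\CN(0,\nu_j)$ are independent of each other and of $x$. The posterior density of $x$ is proportional to $\exp(-|x-\mu|^2/v-\sum_j|z_j-c_jx|^2/\nu_j)$. It is therefore Gaussian, and the coefficient of $-|x|^2$ gives its variance:
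\begin{equation}\label{eq:rule}
\frac1{v_{\rm post}}=\frac1v+\sum_j\frac{|c_j|^2}{\nu_j}.
\end{equation}

Because $G$ is part of $\cE$ and independent of $(\cA,\cB)$, each quantity in \eqref{eq:def} is the average of its values for fixed $G$. So we may take $G$ to be constant. With $\ent$ denoting differential entropy,
\begin{equation}\label{eq:diff}
C_B=\ent(\cB|\cE)-\ent(\cB|\cA),\qquad
C_E=\ent(\cB|\cE)-\ent(\cB|\cA,\cE).
\end{equation}
These identities are valid because $\cB$ has finite second moments, so that $\ent(\cB)<\infty$, and the three conditional entropies computed next are finite.

\subsubsection{Analysis of $\ent(\cB|\cO)$}
Let the observer's data $\cO$ be $\cE$, $\cA$ or $(\cA,\cE)$. Reveal the coordinates of $\cB$ one by one, starting with $h_{B,A}$. We claim that, given $\cO$ and the earlier coordinates, each is Gaussian with the following variance:
\begin{equation}\label{eq:table}
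\renewcommand{\arraystretch}{2.1}
\begin{array}{c|ccc}
 & \cO=\cE & \cO=\cA & \cO=(\cA,\cE)\\ \hline
h_{B,A} & 1 & 1-|\rho|^2 & 1-|\rho|^2\\
x_B(k) & \dfrac{p_B}{1+u_{E,B}} & \dfrac{p_B}{1+u_{A,B}} & \dfrac{p_B}{1+u_{A,B}+u_{E,B}}\\
y_B(k) & \sigma_B^2(1+\phi_{B,A}) & \sigma_B^2 & \sigma_B^2
\end{array}
\end{equation}

For the first row, $\cE$ is independent of $h_{B,A}$. The other two observers know $h_{A,B}$. The residual $h_{B,A}-\rho^*h_{A,B}\sim\CN(0,1-|\rho|^2)$ is independent of the collection formed by $h_{A,B}$, the probes and the noises, and hence of $(\cA,\cE)$.

Once $h_{B,A}$ is revealed, the observer knows every gain that occurs in $\cO$ or $\cB$. Given those gains, the parts of $(\cO,\cB)$ in different slots are independent, and each slot contains exactly one coordinate of $\cB$. Thus, for each remaining coordinate, only the observer's data from the same slot matter.

The second row is now \eqref{eq:rule}, applied to $x_B(k)$ observed through the entries of $\mathbf e_B(k)$, through $y_A(k)$, or through both.

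For the third row, an observer who knows $x_A(k)$ lacks only the independent noise $w_B(k)$. For Eve, \eqref{eq:rule} shows that $x_A(k)$ is Gaussian with variance $p_A/(1+u_{E,A})$. Hence $y_B(k)$ is Gaussian with variance $|h_{B,A}|^2p_A/(1+u_{E,A})+\sigma_B^2=\sigma_B^2(1+\phi_{B,A})$. This proves the claim.

\subsubsection{Final forms of $C_A$, $C_B$ and $C_E$}
By the chain rule, $\ent(\cB|\cO)$ is the sum of $\E\{\log(\pi e v)\}$ over the entries $v$ in the column of $\cO$, with the three rows counted $1$, $m_B$ and $m_A$ times. By \eqref{eq:diff}, we need only the ratios of the first column to the second and to the third. These are, respectively,
\[
\left(\frac1{1-|\rho|^2},\ \frac{1+u_{A,B}}{1+u_{E,B}},\ 1+\phi_{B,A}\right)
\quad\text{and}\quad
\left(\frac1{1-|\rho|^2},\ 1+\phi_{A,B},\ 1+\phi_{B,A}\right).
\]
Taking expected logarithms gives \eqref{eq:CB} and \eqref{eq:CE}. Exchanging Alice and Bob in \eqref{eq:CB} gives \eqref{eq:CA}. \hfill$\blacksquare$

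\section{Echo Transmission After One-Way Probing}\label{sec:echo}

Now let $m_A>m_B=0$. Bob draws $s(k)\sim\CN(0,\sigma_s^2)$ with $\sigma_s^2>0$ and sends $s(k)+y_B(k)$. Alice and Eve receive
\[
r_A(k)=s(k)+y_B(k)+v_A(k),\qquad r_E(k)=s(k)+y_B(k)+v_E(k),
\]
where $v_A(k)\sim\CN(0,\epsilon_A)$ and $v_E(k)\sim\CN(0,\epsilon_E)$. All the $s(k)$, $v_A(k)$ and $v_E(k)$ are independent of each other and of the variables in Section \ref{sec:probe}.

Alice and Eve now hold $\cA'=(\cA,R_A)$ and $\cE'=(\cE,R_E)$. Bob keeps either the full set $\cB'=(h_{B,A},S,Y_B)$ or the pruned set $\cB''=(h_{B,A},S)$. The corresponding MAC lower bounds are
\[
C_B'=I(\cA';\cB')-I(\cB';\cE'),\qquad C_B''=I(\cA';\cB'')-I(\cB'';\cE').
\]
With $Q=\sum_k|x_A(k)|^2$ and $t=\sigma_s^2/\sigma_B^2$, define
\[
\alpha'=\E\left\{\log\frac{(1-|\rho|^2)^{-1}+Q/(\sigma_s^2+\sigma_B^2)}{1+Q/(\sigma_s^2+\sigma_B^2)}\right\},\qquad
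\xi_{B,A}'=\E\left\{\log\left(1+\frac{t\phi_{B,A}}{1+\phi_{B,A}+t}\right)\right\}.
\]

\begin{Theorem}\label{thm:echo}
In this model, let $\epsilon_A,\epsilon_E>0$, and put $\eta=\epsilon_E/\epsilon_A$, $\delta_A=\log(1+\epsilon_A/\sigma_B^2)$ and $\delta_E=\log(1+\epsilon_E/\sigma_B^2)$. Then
\begin{align}
C_B'&\geq\alpha'+m_A\xi_{B,A}'+m_A\log\eta-\delta_A-m_A\delta_E,\label{eq:full}\\
C_B''&\geq\alpha'+m_A\xi_{B,A}'-(m_A+1)\delta_A.\label{eq:pruned}
\end{align}
If instead $\epsilon_A=\epsilon_E=0$, then
\begin{equation}\label{eq:steep}
I(S;\cA'|h_{B,A})-I(S;\cE'|h_{B,A})=m_A\xi_{B,A}'.
\end{equation}
\end{Theorem}

\subsection{Discussion of Theorem \ref{thm:echo}}

The terms $\delta_A$ and $\delta_E$ vanish as $\epsilon_A/\sigma_B^2$ and $\epsilon_E/\sigma_B^2$ tend to zero. In that regime, \eqref{eq:full} and \eqref{eq:pruned} become the bounds in Theorems 2 and 3 of \cite{Hua}.

Equation \eqref{eq:steep} recovers the wire-tap rate of analog STEEP \cite[Section~VI]{Hua}, in which $h_{B,A}$ is public. By monotone convergence, $\xi_{B,A}'$ increases to $\xi_{B,A}$ as $\sigma_s^2\to\infty$. This limit is the contribution of one probe in Corollary \ref{cor}.

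\subsection{Proof of Theorem \ref{thm:echo}}

As before, we may fix $G$ and write $C_B'=\ent(\cB'|\cE')-\ent(\cB'|\cA')$, and likewise for $C_B''$.

\subsubsection{Analysis of $\ent(\cB'|\cA')$ and $\ent(\cB'|\cE')$}
Reveal $h_{B,A}$, then $S$, then $Y_B$. In the term for $h_{B,A}$, and only there, we also give $X_A$ to Eve, which can only lower her entropy. Put $\tau=\sigma_B^2(1+\phi_{B,A})$. Each coordinate is then conditionally Gaussian, with the following \emph{precision}:
\begin{equation}\label{eq:table2}
\renewcommand{\arraystretch}{2.3}
\begin{array}{c|cc}
 & \text{Alice} & \text{Eve}\\ \hline
h_{B,A} & \dfrac1{1-|\rho|^2}+\dfrac{Q}{\sigma_s^2+\sigma_B^2+\epsilon_A} & 1+\dfrac{Q}{\sigma_s^2+\sigma_B^2+\epsilon_E}\\
s(k) & \dfrac1{\sigma_s^2}+\dfrac1{\sigma_B^2+\epsilon_A} & \dfrac1{\sigma_s^2}+\dfrac1{\tau+\epsilon_E}\\
y_B(k) & \dfrac1{\sigma_B^2}+\dfrac1{\epsilon_A} & \dfrac1{\tau}+\dfrac1{\epsilon_E}
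\end{array}
\end{equation}

Every entry is an instance of \eqref{eq:rule}. Write $v(k)$ for the observer's return noise. In the first row, the prior variance comes from the first row of \eqref{eq:table}. It is unchanged when Eve learns $X_A$, since $(\cE,X_A)$ is independent of $h_{B,A}$. The echoes observe $h_{B,A}$ with known coefficients $x_A(k)$ and independent noises $s(k)+w_B(k)+v(k)$.

Next, condition on $h_{B,A}$ and the observer's probing data. By the third row of \eqref{eq:table}, the $y_B(k)$ are independent Gaussians with known means, and with variance $\sigma_B^2$ for Alice or $\tau$ for Eve. The echo observes $s(k)$ in the noise $y_B(k)+v(k)$, whose known mean can be subtracted. This gives the second row. Once $S$ is also known, the echo observes $y_B(k)$ in the noise $v(k)$. This gives the third row.

\subsubsection{Final forms of $C_B''$ and $C_B'$}
Each coordinate contributes the expected logarithm of Alice's precision divided by Eve's. At $\epsilon_A=\epsilon_E=0$, the first row contributes $\alpha'$. The second contributes $\xi_{B,A}'$ for each $k$, because
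\[
\frac{1/\sigma_s^2+1/\sigma_B^2}{1/\sigma_s^2+1/\tau}
=\frac{(1+t)(1+\phi_{B,A})}{1+\phi_{B,A}+t}
=1+\frac{t\phi_{B,A}}{1+\phi_{B,A}+t}.
\]
The derivation of the second row remains valid for noiseless echoes. The left side of \eqref{eq:steep} equals $\ent(S|\cE',h_{B,A})-\ent(S|\cA',h_{B,A})$, so \eqref{eq:steep} follows.

In the first two rows, a positive $\epsilon_E$ only lowers Eve's precision, and a positive $\epsilon_A$ divides Alice's precision by at most $1+\epsilon_A/\sigma_B^2$. Each of these $m_A+1$ coordinates thus loses at most $\delta_A$, which proves \eqref{eq:pruned}.

Finally, since $\tau\geq\sigma_B^2$, each of the $m_A$ coordinates in the third row contributes
\[
\E\left\{\log\left(\eta\,\frac{1+\epsilon_A/\sigma_B^2}{1+\epsilon_E/\tau}\right)\right\}
\geq\log\eta+\delta_A-\delta_E.
\]
Adding these contributions to \eqref{eq:pruned} proves \eqref{eq:full}. \hfill$\blacksquare$

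\section{Conclusion}

In Hua's Gaussian SISO probing model, each of $C_A$, $C_B$ and $C_E$ compares how well two observers can predict one user's data. Revealing that user's gain first reduces the comparison to ratios of scalar variances. This proves the main theorem of \cite{Hua} under its original assumptions. After one-way probing, the same ordering gives the two echo bounds of \cite{Hua}, with explicit error terms for all positive return-noise variances.

\end{document}
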